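\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\gCov}{\mathrm{gCov}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{A Sharp Lower Bound for the Maximal Gini Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the Gini correlation between a numerical variable and a categorical label can be raised by transforming the numerical variable and changing the distance exponent $\alpha$. It never exceeds $\lambda$, the squared maximal correlation. For $\alpha\le1$ and an unrestricted number of classes, we find the exact worst case: when $\lambda=t^2/\sinh^2t$, it is $(2t-1+e^{-2t})/(2\sinh^2t)$. For a real variable of finite variance and $\alpha=1$, the same bound, with Pearson $R^2$ in place of $\lambda$, is achieved by one explicit increasing transformation that does not depend on the label. A consequence is a Cheeger inequality for two-component Gibbs samplers with the optimal constant $3/4$. For all $0<\alpha<2$, the worst case is $\lambda/\{1+(2-\alpha)\log(1/\lambda)\}$ up to absolute constants.

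\vskip.2cm
\noindent{\bf Keywords:} Cheeger inequality, Gini correlation, Gini mean difference, Maximal correlation
\end{abstract}

\section{Introduction}

The classical measure of association between a numerical variable $X$ and a categorical variable $Y$ is Pearson $R^2$, the share of the variance of $X$ that lies between the classes. Its supremum over transformations of $X$ is the square of the maximal correlation \cite{Gebelein41,Renyi59}, which we denote by $\lambda$. Dang, Nguyen, Chen and Zhang \cite{Dang18} replaced the variance by the Gini mean difference with exponent $\alpha\in(0,2)$. The resulting Gini correlation $\rho_g$, like the distance correlation \cite{Szekely07}, vanishes only under independence. It has since been used for feature selection \cite{Zhang21}, for high-dimensional $K$-sample tests \cite{Sang23}, and as a loss on learned embeddings \cite{Caldwell26}.

Two improvements are suggested in \cite{Dang18}. One is a version that is invariant under one-to-one transformations of $X$. The other is to gain sensitivity by maximizing over $\alpha$, in analogy with the maximal correlation. We therefore consider $\rho^*(\alpha)$, the supremum of the Gini correlation over all transformations of $X$. It is invariant, and it is at most $\lambda$. The question is how much of $\lambda$ it is guaranteed to capture.

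For $\alpha\le1$, $\rho^*(\alpha)$ reduces to $\theta$, the largest $R^2$ of an indicator function of $X$. This is the square of a one-sided quantized maximal correlation in the terminology of Drach et al.\ \cite{Drach26}, and $1-\theta$ is a Cheeger constant. Lawler and Sokal \cite{Lawler88} give $1-\lambda\ge(1-\theta)^2/8$, and Montenegro \cite{Montenegro07} gives the constant $1/4$ for finite chains. Comparisons between correlations of events and of functions, with a logarithmic loss, are found in \cite{Bradley85,Bradley87,Bilu06}. The closest work is that of Peyre \cite{Peyre13}, who obtained the sharp comparison when both variables are restricted to events. His theorem implies $\lambda\le\theta(1-\log\theta)$, the best earlier bound that we know. We show that this has the correct order as $\theta\to0$ and as $\theta\to1$, but is not sharp at any $\theta\in(0,1)$.

The exact answer is the function $\Psi$ given by
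\begin{equation}\label{param}
\Psi\Big(\frac{t^2}{\sinh^2t}\Big)=\frac{2t-1+e^{-2t}}{2\sinh^2t},\qquad t>0 .
\end{equation}
We prove the following.
\begin{itemize}
\item Every real $X$ with finite positive variance has an explicit increasing transformation, depending only on its distribution, whose Gini correlation ($\alpha=1$) with every label is at least $\Psi(R^2)$. Hence $\theta\ge\Psi(\lambda)$ in any dimension.
\item When the number of classes is unrestricted, no exponent $\alpha\le1$ and no transformation, even a vector-valued one chosen with knowledge of the label, can guarantee more. In particular $1-\lambda\ge\frac34(1-\theta)^2$, and $3/4$ is optimal.
\item Over all $0<\alpha<2$, again with unrestricted classes, the worst case of $\rho^*(\alpha)$ is within absolute constant factors of $\lambda/\{1+(2-\alpha)\log(1/\lambda)\}$.
\item For two classes the exact bound is $\lambda\le\theta(1-\frac12\log\theta)$. For $K$ classes, $1-\theta\le2(K-1)(1-\lambda)$, with optimal constant.
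\end{itemize}

Section \ref{sec:mot} explains why a transformation is needed and which one we use. Section \ref{sec:max} gives the properties of $\rho^*(\alpha)$ and its connection to Markov chains. Section \ref{sec:low} contains the lower bounds, the extremal construction and three examples. Section \ref{sec:con} lists what remains open. The Supplement proves Remark \ref{rem:psi} and derives the examples.

\section{Motivation}\label{sec:mot}

\subsection{Gini correlation and Pearson $R^2$}
Let $X$ be a non-degenerate random vector in $\R^d$, and let $Y$ take $K\ge2$ values with probabilities $p_k>0$. For a function $Z$ of $X$, let $\tilde Z$ be an independent copy of $Z$, and let $Z'$ be a second draw from the conditional law of $Z$ given $Y$, conditionally independent of $Z$. The quantities of \cite{Dang18} are
\[
\Delta(Z;\alpha)=\E\|Z-\tilde Z\|^\alpha,\qquad
\gCov(Z,Y;\alpha)=\Delta(Z;\alpha)-\E\|Z-Z'\|^\alpha,
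\]
and $\rho_g(Z,Y;\alpha)=\gCov(Z,Y;\alpha)/\Delta(Z;\alpha)$, defined when $0<\Delta(Z;\alpha)<\infty$. For real $Z$, put $B(Z)=\Var\,\E(Z|Y)$. Pearson $R^2$ is
\[
\rho_p^2(Z,Y)=B(Z)/\Var(Z)=\rho_g(Z,Y;2).
\]

A large $\rho_p^2$ says nothing about the Gini correlation of the raw variable. Let $X=\pm1$ with equal probabilities in class 1, and let $X=b>1$ in class 2, which has probability $p$. Then
\[
\rho_p^2(X,Y)=\frac{pb^2}{1+pb^2},\qquad \rho_g(X,Y;1)=\frac{p(2b-1)}{1-p+2pb}.
\]
With $b=p^{-3/4}$ and $p\to0$, the first tends to 1 and the second to 0.

\subsection{Threshold representation}
Let $Z$ be real with distribution function $F$, and put $h_s=P(Z>s\,|\,Y)$. If $\phi(z)=\int_0^zw(s)\,ds$ with $w\ge0$, then
\[
|\phi(z)-\phi(z')|=\int w(s)\{I(z>s)-I(z'>s)\}^2\,ds .
\]
Taking expectations gives, whenever the first integral below is finite,
\begin{equation}\label{thr}
\Delta(\phi(Z);1)=2\int wF(1-F)\,ds,\qquad \gCov(\phi(Z),Y;1)=2\int w(s)\Var(h_s)\,ds .
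\end{equation}
So the Gini correlation is a weighted average of $\rho_p^2(I(Z>s),Y)$ over thresholds $s$, and an increasing transformation only changes the weights.

To choose the weights, put $L_Z(s)=\E(s-Z)_+$. This function is absolutely continuous with derivative $F$. It maps $(\mathrm{ess\,inf}\,Z,\infty)$ increasingly onto $(0,\infty)$. If $\E Z^2<\infty$, Fubini's theorem gives
\begin{equation}\label{var}
\int L_Z(s)P(Z>s)\,ds=\tfrac12\E(\tilde Z-Z)_+^2=\tfrac12\Var(Z).
\end{equation}
This is a form of the classical link between the variance and the mean residual life \cite{Hall81}. Define
\begin{equation}\label{phi}
m(s)=\frac{L_Z(s)}{F(s)}=\E(s-Z\,|\,Z\le s),\qquad \phi_F(z)=\int_0^zm(s)\,ds,
\end{equation}
with $m=0$ where $F=0$. The function $m$ is locally bounded, and $\phi_F$ is strictly increasing on the support of $Z$. By (\ref{thr}) and (\ref{var}), the Gini mean difference of $\phi_F(Z)$ equals the variance of $Z$.

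\section{Maximal Gini Correlation}\label{sec:max}

\subsection{Definition and properties}
\begin{definition}
For $0<\alpha<2$, the maximal Gini correlation is
\[
\rho^*(\alpha)=\sup_\phi\rho_g(\phi(X),Y;\alpha),
\]
where $\phi$ ranges over Borel maps into Euclidean spaces of any dimension with $0<\Delta(\phi(X);\alpha)<\infty$. We also write
\[
\lambda=\sup_f\rho_p^2(f(X),Y),\qquad \theta=\sup_A\rho_p^2(I(X\in A),Y),
\]
where $f$ is real with $0<\Var f(X)<\infty$, and $0<P(X\in A)<1$.
\end{definition}

\begin{theorem}\label{thm:prop}
The maximal Gini correlation satisfies the following.
\begin{enumerate}
\item It is invariant under one-to-one Borel transformations of $X$. It is unchanged if $\phi$ is required to be real-valued, or if $\phi$ is required to be one-to-one.
\item $\rho^*(\alpha)=\theta$ for $0<\alpha\le1$.
\item $\theta\le\rho^*(\alpha)\le\min\{\lambda,\ 8\theta/(2-\alpha)\}$ for $0<\alpha<2$.
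\item $\rho^*(\alpha)\to\lambda$ as $\alpha\uparrow2$.
\end{enumerate}
\end{theorem}

\pf The inequality $\rho_g(Z,Y;\alpha)\le c$ says that $\E\|Z-Z'\|^\alpha\ge(1-c)\E\|Z-\tilde Z\|^\alpha$. Inequalities of this form are preserved when the kernel is mixed with nonnegative weights. We apply this to standard representations of $\|z-z'\|^\alpha$ (see \cite{Deza97,Szekely07}).

A one-to-one Borel image of $X$ generates the same $\sigma$-field as $X$, which gives invariance. For a standard normal vector $G$, $\|z\|^\alpha$ is proportional to $\E|G^Tz|^\alpha$, so real-valued maps suffice. The map $x\mapsto(\phi(x),\epsilon x/(1+\|x\|))$ is one-to-one, and its Gini correlation tends to that of $\phi$ as $\epsilon\to0$. This proves Property 1, and from now on $Z=\phi(X)$ is real.

For an indicator, $\rho_g=\rho_p^2$ for every $\alpha$, so $\rho^*(\alpha)\ge\theta$. For $\alpha=1$, (\ref{thr}) gives $\rho^*(1)\le\theta$. For $\alpha<1$ the same bound follows from
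\[
|z-z'|^\alpha\ \propto\ \iint_{a<b}\{I(a<z\le b)-I(a<z'\le b)\}^2(b-a)^{\alpha-2}\,da\,db .
\]
This proves Property 2. The bound $\rho^*(\alpha)\le\lambda$ follows from
\[
|z-z'|^\alpha\ \propto\ \int_0^\infty\{(\cos uz-\cos uz')^2+(\sin uz-\sin uz')^2\}u^{-1-\alpha}\,du .
\]
Property 4 then holds because $\rho_g(Z,Y;\alpha)\to\rho_p^2(Z,Y)$ by dominated convergence when $\E Z^2<\infty$.

It remains to prove $\rho^*(\alpha)\le8\theta/(2-\alpha)$ for $1<\alpha<2$. The integral of $|s-u|^{\alpha-2}$ over the square of points $(s,u)$ with both coordinates between $z$ and $z'$ is $2|z-z'|^\alpha/\{\alpha(\alpha-1)\}$. Taking expectations for the pairs $(Z,\tilde Z)$ and $(Z,Z')$ and subtracting,
\begin{equation}\label{double}
\gCov(Z,Y;\alpha)=\alpha(\alpha-1)\iint\Cov(h_s,h_u)|s-u|^{\alpha-2}\,ds\,du .
\end{equation}
Assume $\E Z=0$ and put $v_s=F(s)\{1-F(s)\}$. Then
\[
|\Cov(h_s,h_u)|\le\theta\sqrt{v_sv_u}\le\frac\theta2\big(v_s|s/u|^{\alpha/2}+v_u|u/s|^{\alpha/2}\big).
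\]
Therefore $\gCov\le\theta\alpha(\alpha-1)J\int v_s|s|^{\alpha-1}ds$, where
\[
J=\int_\R|x|^{-\alpha/2}|1-x|^{\alpha-2}dx=2\,\mathrm{Beta}(1-\tfrac\alpha2,\alpha-1)+\mathrm{Beta}(1-\tfrac\alpha2,1-\tfrac\alpha2).
\]
Since $\mathrm{Beta}(a,b)\le1/a+1/b$ for $a,b\in(0,1]$, we have $(\alpha-1)J\le(6\alpha-4)/(2-\alpha)\le8/(2-\alpha)$. Bounding $v_s$ by $1-F(s)$ for $s>0$ and by $F(s)$ for $s<0$ gives $\alpha\int v_s|s|^{\alpha-1}ds\le\E|Z|^\alpha$. Finally, $\E|Z|^\alpha\le\Delta(Z;\alpha)$ by Jensen's inequality. \eop

\begin{remark}
By Properties 3 and 4, maximizing over both the transformation and all $\alpha<2$ gives $\lambda$ and nothing new. The question of interest is what happens for a given $\alpha$.
\end{remark}

\subsection{Connection to the Cheeger constant}\label{sec:cheeger}
The step $X\to Y\to X'$ is the marginal chain of a two-component Gibbs sampler. Its spectral gap is $1-\lambda$ \cite{Liu94}. Since $P(X\in A,X'\notin A)=\E\,\Var\{I(X\in A)|Y\}$,
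\[
1-\theta=\inf_A\frac{P(X\in A,\,X'\notin A)}{P(X\in A)P(X\notin A)},
\]
which is the Cheeger constant in the normalization of \cite{Lawler88}.

Peyre \cite{Peyre13} proved that if all correlations between events of two $\sigma$-fields are at most $\tau$ in absolute value, then their maximal correlation is at most $\tau(1-\log\tau)$. Apply this to $X$ and $X'$. We have $\Cov\{f_1(X),f_2(X')\}=\Cov[\E\{f_1(X)|Y\},\E\{f_2(X)|Y\}]$, so the two coefficients are $\theta$ and $\lambda$. Hence
\begin{equation}\label{peyre}
\lambda\le\theta(1-\log\theta).
\end{equation}
We use (\ref{peyre}) only for comparison.

\section{Lower Bounds}\label{sec:low}

\subsection{The exact bound}
For $0\le c\le1$, define
\[
\Psi(c)=\sup_{t>0}\Big\{\frac ct-\frac2{e^{2t}-1}\Big\}.
\]

\begin{remark}\label{rem:psi}
The function $\Psi$ satisfies (\ref{param}). It is continuous, convex and strictly increasing, with $\Psi(0)=0$ and $\Psi(1)=1$. For $0<c<1$ we have $\Psi(c)<c$ and
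\begin{equation}\label{psib}
\frac{c}{4+2\log(1/c)}\le\Psi(c)\le\frac{2c}{\log(1/c)},\qquad 1-c\ge\tfrac34\{1-\Psi(c)\}^2 .
\end{equation}
The upper bound on $\Psi(c)$ is asymptotically exact as $c\to0$, and the last inequality is asymptotically exact as $c\to1$.
\end{remark}

\begin{theorem}\label{thm:main}
Let $X$ be real with distribution function $F$ and variance $\sigma^2\in(0,\infty)$, and let $\phi_F$ be given by (\ref{phi}). For every label $Y$,
\begin{equation}\label{main}
\rho_g(\phi_F(X),Y;1)\ \ge\ \Psi\big(\rho_p^2(X,Y)\big).
\end{equation}
Consequently, $\theta\ge\Psi(\lambda)$ for every non-degenerate random vector $X$.
\end{theorem}

The proof decomposes $h_s$ into its level sets, as in the evolving set method \cite{Morris05,Montenegro07}, and applies (\ref{var}) to $X$, to $\E(X|Y)$ and to each $h_s$.

\medskip
\pf Write $L=L_X$, $h_s=P(X>s|Y)$, $\mu=\E(X|Y)$ and $b=\Var(\mu)$. We may assume $b>0$. Let $\rho$ be the left side of (\ref{main}). By (\ref{thr}) and (\ref{var}),
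\begin{equation}\label{two}
\int L(1-F)\,ds=\frac{\sigma^2}2,\qquad \int m(s)\Var(h_s)\,ds=\frac{\rho\sigma^2}2 .
\end{equation}
Fix $t>0$ and put $l=2t/(e^{2t}-1)$. This choice gives
\begin{equation}\label{one}
\int_0^1\frac{dv}{l+2tv}=\frac1{2t}\log\frac{l+2t}{l}=1 .
\end{equation}

{\it Step 1: a bound for events.} For $x>0$, let $u$ be the solution of $L_\mu(u)=x$, and put $N(x)=\E(\mu-u)_+$. Changing variables and applying (\ref{var}) to $-\mu$,
\begin{equation}\label{area}
\int_0^\infty N(x)\,dx=\int\E(\mu-u)_+\,P(\mu\le u)\,du=\frac b2 .
\end{equation}
For every event $C$ and every $x>0$,
\begin{align}
\Cov\{I(C),\mu\}&=P(C)\,\E\{(u-\mu)I(C^c)\}+P(C^c)\,\E\{(\mu-u)I(C)\}\nonumber\\
&\le xP(C)+N(x)P(C^c).\label{event}
\end{align}

{\it Step 2: a bound for one threshold.} Fix $s>s_0=\mathrm{ess\,inf}\,X$, so that $L(s)>0$ and $F(s)>0$. Write $h=h_s$. It takes values in $[0,1]$ and has mean $1-F(s)$. The function $v(z)=L_h(z)/F(s)$ is absolutely continuous and nondecreasing, with
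\[
v(0)=0,\qquad v(1)=1,\qquad v'(z)=P(h\le z)/F(s)\ \text{ a.e.}
\]
Use (\ref{event}) with $C=\{h>z\}$ and $x=x(z)=L(s)\{l+2tv(z)\}$, and integrate over $z\in(0,1)$. This gives
\[
\Cov(h,\mu)\le\int_0^1x(z)P(h>z)\,dz+\int_0^1N(x(z))P(h\le z)\,dz .
\]
In the first integral, $\int_0^1P(h>z)dz=1-F(s)$, and (\ref{var}) gives $\int_0^1v(z)P(h>z)dz=\Var(h)/\{2F(s)\}$. In the second integral, substitute $v=v(z)$. We obtain
\begin{equation}\label{level}
\Cov(h_s,\mu)\le l\,L(s)\{1-F(s)\}+t\,m(s)\Var(h_s)+F(s)\int_0^1N\big((l+2tv)L(s)\big)\,dv .
\end{equation}

{\it Step 3: integration over thresholds.} Since $h_s=1$ for $s<s_0$,
\[
b=\Cov(X,\mu)=\int\Cov\{I(X>s),\mu\}\,ds=\int_{s_0}^\infty\Cov(h_s,\mu)\,ds .
\]
Because $L'=F$, (\ref{area}) gives $\int_{s_0}^\infty N(aL(s))F(s)\,ds=b/(2a)$ for every $a>0$. Integrating (\ref{level}) and using (\ref{two}) and (\ref{one}),
\[
b\le\frac{l\sigma^2}2+\frac{t\rho\sigma^2}2+\frac b2 .
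\]
Thus
\begin{equation}\label{linear}
\rho_p^2(X,Y)=\frac b{\sigma^2}\le t\rho+\frac{2t}{e^{2t}-1}\qquad\text{for all }t>0,
\end{equation}
which is (\ref{main}). For a random vector $X$, apply (\ref{main}) to each $f(X)$. The left side is at most $\rho^*(1)=\theta$. Taking the supremum over $f$ completes the proof. \eop

\begin{remark}
By (\ref{thr}), some single threshold $s$ has $\rho_p^2(I(X>s),Y)\ge\Psi(\rho_p^2(X,Y))$. The theorem also applies to an empirical distribution, where it bounds the $V$-statistic estimator of \cite{Dang18} computed from the transformed sample.
\end{remark}

\begin{remark}\label{rem:peyre}
For $0<\theta<1$, taking $t=\log(1/\theta)$ in (\ref{linear}) gives $\lambda\le\theta\,(t+t/\sinh t)$. This is already strictly stronger than (\ref{peyre}).
\end{remark}

We now show that $\Psi$ cannot be improved. For $0<c\le1$, define the worst case
\[
\Psi_\alpha(c)=\inf\{\rho^*(\alpha):\ \lambda=c\},
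\]
where the infimum is over all pairs $(X,Y)$, with any finite number of classes.

\begin{theorem}\label{thm:sharp}
The bound of Theorem \ref{thm:main} is sharp in the following senses.
\begin{enumerate}
\item For every $c\in(0,1)$ and $\epsilon>0$, there are a bounded real $X$ with a density and a label $Y$ with finitely many classes such that $\rho_p^2(X,Y)\ge c-\epsilon$ and $\theta\le\Psi(c)+\epsilon$.
\item $\Psi_\alpha=\Psi$ on $(0,1]$ for every $0<\alpha\le1$.
\item The closure of the set of attainable pairs $(\lambda,\theta)$ is $\{0\le\lambda\le1,\ \Psi(\lambda)\le\theta\le\lambda\}$.
\end{enumerate}
\end{theorem}

As usual for Hardy-type inequalities, the extremal pair is a truncation of a scale-invariant one. Here it comes from multiplicative noise with a uniform law.

\medskip
\pf Write $c=t^2/\sinh^2t$. Let $W$ and $W'$ be independent and uniform on $[e^{-t},e^t]$. Direct integration gives $\E W^{-2}=1$, $\E W^{-1}=\sqrt c$ and
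\begin{equation}\label{minW}
\E\min(W^{-2},W'^{-2})=\int_{e^{-t}}^{e^t}\frac{2(w-e^{-t})}{4\sinh^2t}\,\frac{dw}{w^2}=\frac{2t-1+e^{-2t}}{2\sinh^2t}=\Psi(c).
\end{equation}
Fix $M>\max(2,e^{4t})$ and $\delta>0$. Let $V$ be uniform on $(0,M)$ and independent of $W$, and put
\[
U=VW^2,\qquad X=(U+\delta)^{-1/2}.
\]
Let $Y=K$ if $V\ge1$. Otherwise let $Y$ record which of $K-1$ equal subintervals of $(0,1)$ contains $V$. The density of $U$ at $u>0$ is $M^{-1}\E\{W^{-2}I(u<MW^2)\}$. It is at most $1/M$, and it equals $1/M$ on $(0,e^{2t})$.

{\it Step 1: every event has small $R^2$.} Events of $X$ are events of $U$. Let $a=P(U\in A)$. Passing to the complement, we may assume $0<a\le1/2$. Put $A_0=A\cap(0,e^{2t})$. Its Lebesgue measure satisfies $|A_0|\le Ma$. For $v<1$ we have $h(v):=P(U\in A|V=v)=P(vW^2\in A_0)$. By (\ref{minW}),
\[
\int_0^1h(v)^2dv\le\E\,\big|W^{-2}A_0\cap W'^{-2}A_0\big|\le|A_0|\Psi(c)\le Ma\Psi(c).
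\]
The integral is also at most 1. Let $H=P(U\in A|Y)$. By Jensen's inequality, the first $K-1$ classes contribute at most $M^{-1}\int_0^1h^2$ to $\E H^2$. The last class contributes at most $a^2/(1-1/M)$. Hence
\[
\Var(H)\le\min\{a\Psi(c),\,1/M\}+\frac{a^2}{M-1}.
\]
Dividing by $a(1-a)$ and using $1/\{a(1-a)\}\le1/a+2$, we get
\[
\theta\le\Psi(c)+\frac3{M-1}\qquad\text{for all }\delta\text{ and }K.
\]

{\it Step 2: $X$ itself has large $R^2$.} Since $\delta\le\delta e^{2t}W^2$, we have $\E(X|V=v)\ge\sqrt c\,(v+\delta e^{2t})^{-1/2}$. The function $\E(X|V=v)$ is continuous on $[0,1]$, so
\[
\liminf_{K\to\infty}\E\{\E(X|Y)^2\}\ge\frac cM\int_0^1\frac{dv}{v+\delta e^{2t}}\ge\frac cM\{\log(1/\delta)-2t\}.
\]
Also $\E X\le\E V^{-1/2}\,\E W^{-1}\le2/\sqrt M$ and $\E X^2\le M^{-1}\log(1+Me^{2t}/\delta)$. Therefore
\[
\liminf_{K\to\infty}\rho_p^2(X,Y)\ge\frac{c\{\log(1/\delta)-2t\}-4}{\log(1+Me^{2t}/\delta)},
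\]
and the right side tends to $c$ as $\delta\to0$. Choosing $M$, then $\delta$, then $K$ proves Part 1. By Theorem \ref{thm:main} and Remark \ref{rem:psi}, these examples have $(\lambda,\theta)\to(c,\Psi(c))$ as $\epsilon\to0$.

{\it Step 3: erasing the label.} Keep $Y$ with probability $q$ and otherwise replace it by a new category, independently of $(X,Y)$. This multiplies every $B(Z)$, and hence both $\lambda$ and $\theta$, by $q$.

For $0<c<1$, take examples close to $(c_1,\Psi(c_1))$ with $c<c_1<1$, erase so that $\lambda=c$, and let $c_1\downarrow c$. With Theorems \ref{thm:prop} and \ref{thm:main}, this proves Part 2. The case $c=1$ is immediate from Theorem \ref{thm:main}.

For Part 3, let $\Psi(\lambda_0)<\theta_0<\lambda_0<1$. Such points are dense in the stated region. By continuity there is $c\in(\lambda_0,1)$ with $\Psi(c)/c=\theta_0/\lambda_0$. Erasing with $q=\lambda_0/c$ moves $(c,\Psi(c))$ to $(\lambda_0,\theta_0)$. No point outside the region is attainable, by Theorems \ref{thm:prop} and \ref{thm:main}. \eop

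\begin{remark}
The proof of Theorem \ref{thm:main} does not use that $Y$ takes finitely many values. So the marginal chain of any two-component Gibbs sampler, with Cheeger constant $1-\theta$ as in Section \ref{sec:cheeger}, has spectral gap at least $\frac34(1-\theta)^2$. By Theorem \ref{thm:sharp} and Remark \ref{rem:psi}, the constant $3/4$ is optimal for this class of chains. Inequality (\ref{peyre}) gives the constant $1/2$.
\end{remark}

\subsection{Choice of the exponent}
The next theorem shows that the logarithmic loss at weak dependence disappears only when $2-\alpha$ is of order $1/\log(1/\lambda)$ or smaller.

\begin{theorem}\label{thm:alpha}
For all $0<\alpha<2$ and $0<c\le1$,
\[
\frac1{360}\cdot\frac{c}{1+(2-\alpha)\log(1/c)}\ \le\ \Psi_\alpha(c)\ \le\ 17\cdot\frac{c}{1+(2-\alpha)\log(1/c)} .
\]
\end{theorem}

The lower bound uses a decomposition by magnitude of the kind found in \cite{Bradley85,Bilu06}, with a block size that depends on $\alpha$.

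\medskip
\pf The case $c=1$ follows from Theorem \ref{thm:main}, so let $c<1$. Put $\beta=2-\alpha$ and $\ell=\log(1/c)$. By Theorem \ref{thm:prop}, Theorem \ref{thm:sharp} and (\ref{psib}),
\[
\Psi_\alpha(c)\le\min\{c,\,8\Psi(c)/\beta\}\le c\min\{1,\,16/(\beta\ell)\}\le\frac{17c}{1+\beta\ell}.
\]
If $\beta\ge1/2$, the lower bound follows from $\Psi_\alpha(c)\ge\Psi(c)\ge c/(4+2\ell)$. So let $\beta<1/2$, take a pair with $\lambda=c$, and write $\rho=\rho^*(\alpha)$ and $Q=e^{1/\beta}$.

{\it Step 1: one block.} Suppose that $Z=f(X)$ takes values in an interval of length $D$. Then $h_s-\E h_s$ vanishes for $s$ outside that interval. The even function $(|x|^{-\beta}-D^{-\beta})_+$ is convex and nonincreasing on $(0,\infty)$, and vanishes for large $|x|$. It is therefore a nonnegative mixture of the positive semidefinite kernels $(r-|x|)_+$. By (\ref{double}),
\[
\gCov(Z,Y;\alpha)\ge\alpha(\alpha-1)D^{-\beta}\iint\Cov(h_s,h_u)\,ds\,du=\alpha(\alpha-1)D^{-\beta}B(Z).
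\]
Now suppose that $|Z|\in\{0\}\cup[a,aQ)$ for some $a>0$, and take $D=2aQ$. We have
\[
\gCov(Z,Y;\alpha)\le\rho\,\Delta(Z;\alpha)\le\rho\,2^\alpha\E|Z|^\alpha\le\rho\,2^\alpha a^{-\beta}\E Z^2 .
\]
Since $Q^\beta=e$ and $\alpha(\alpha-1)\ge3/4$, it follows that
\begin{equation}\label{block}
B(Z)\le\frac{4e}{\alpha(\alpha-1)}\,\rho\,\E Z^2\le15\rho\,\E Z^2 .
\end{equation}

{\it Step 2: summing the blocks.} Since $Y$ takes finitely many values, the maximal correlation is attained. Let $\xi=\xi(X)$ and $\eta=\eta(Y)$ have mean 0, variance 1 and $\E\xi\eta=\sqrt c$. For integers $j$ and $n\ge1$, put
\[
\xi_j=\xi\,I(Q^j\le|\xi|<Q^{j+1}),\qquad \eta_j=\eta\,I(Q^{j-n}\le|\eta|<Q^{j+n+1}).
\]
Then $\sum_j\E\xi_j^2=1$ and $\sum_j\E\eta_j^2=2n+1$. If $\xi\eta\ne0$ and $\sum_j\xi_j\eta_j=0$, the ratio of the smaller of $|\xi|,|\eta|$ to the larger is at most $Q^{-n}$. Otherwise $\sum_j\xi_j\eta_j=\xi\eta$. So, pointwise,
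\[
\Big|\xi\eta-\sum_j\xi_j\eta_j\Big|\le Q^{-n}(\xi^2+\eta^2).
\]
Take expectations under the joint law of $(X,Y)$ and under the product of its marginals, and subtract. This gives
\[
\sqrt c\le\sum_j\Cov(\xi_j,\eta_j)+4Q^{-n}.
\]
As $\eta_j$ is a function of $Y$, $\Cov(\xi_j,\eta_j)\le\{B(\xi_j)\E\eta_j^2\}^{1/2}$. By (\ref{block}) and the Cauchy--Schwarz inequality,
\[
\sqrt c\le\sqrt{15(2n+1)\rho}+4Q^{-n}.
\]
Choose $n=\lceil\beta\log(8/\sqrt c)\rceil$. Then $4Q^{-n}\le\sqrt c/2$ and $2n+1\le3+\log8+\beta\ell\le6(1+\beta\ell)$. Hence $c\le360(1+\beta\ell)\rho$. \eop

\subsection{Fixed number of classes}
The construction in Theorem \ref{thm:sharp} lets $K$ grow. The next theorem shows that two classes already produce the loss $\theta\sim2\lambda/\log(1/\lambda)$ at weak dependence, while the square-root loss at strong dependence needs many classes. We use the convention $0\log0=0$.

\begin{theorem}\label{thm:K}
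Let $Y$ have $K$ classes.
\begin{enumerate}
\item If $K=2$, then $\lambda\le\theta(1-\frac12\log\theta)$. Equality is possible for every $\theta\in(0,1]$ and every class proportion.
\item For every $K\ge2$, $1-\theta\le2(K-1)(1-\lambda)$, and the constant $2(K-1)$ cannot be lowered.
\end{enumerate}
\end{theorem}

The reduction to two classes in Part 2 is the step function argument used for improved Cheeger inequalities \cite{Kwok13}.

\medskip
\pf Let $K=2$, $p=p_1$ and $q=P(Y=1|X)$, so that $\lambda=\Var(q)/\{p(1-p)\}$. If $\theta=0$ then $X$ and $Y$ are independent, so assume $\theta>0$. For an event $C$ of $X$ with probability $a$,
\begin{equation}\label{Gamma}
\Cov\{I(C),q\}\le\Gamma(a):=\min\Big\{(1-p)a,\ p(1-a),\ \sqrt{\theta p(1-p)a(1-a)}\Big\}.
\end{equation}
The function $\Gamma$ is concave and Lipschitz, and vanishes at 0 and 1. With $\bar q$ the decreasing rearrangement of $q$,
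\[
\Var(q)=\int_0^1\Cov\{I(q>s),q\}\,ds\le\int_0^1\Gamma(P(q>s))\,ds=\int_0^1(\bar q-p)\Gamma'\,da .
\]
By the Cauchy--Schwarz inequality, $\Var(q)\le\int_0^1\Gamma'^2$. The square root in (\ref{Gamma}) is the minimum on $[a_1,a_2]$, where
\[
a_1=\frac{\theta p}{1-p+\theta p},\qquad 1-a_2=\frac{\theta(1-p)}{p+\theta(1-p)} .
\]
On this interval $\Gamma'^2=\theta p(1-p)[1/\{4a(1-a)\}-1]$. Therefore
\begin{align}
\int_0^1\Gamma'^2&=(1-p)^2a_1+p^2(1-a_2)+\theta p(1-p)\{-\tfrac12\log\theta-(a_2-a_1)\}\nonumber\\
&=p(1-p)\,\theta(1-\tfrac12\log\theta).\label{energy}
\end{align}
This proves the inequality in Part 1. Since $-\theta\log\theta\le1-\theta$, it implies $1-\theta\le2(1-\lambda)$ for two classes.

For general $K$, choose a nonconstant $\eta(Y)$ with $\E\Var(\eta|X)=(1-\lambda)\Var(\eta)$. Up to an additive constant, $\eta=\sum_jd_jY_j$. Here $d_j>0$, and the $Y_j$ are the indicators of at most $K-1$ nested nontrivial sets of classes. Indicators of nested sets have nonnegative conditional covariances, so
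\[
\sum_jd_j^2\,\E\Var(Y_j|X)\le(1-\lambda)\Var(\eta)\le(K-1)(1-\lambda)\sum_jd_j^2\,\Var(Y_j).
\]
Hence, for some $j$, the coefficients $\lambda_j,\theta_j$ of the pair $(X,Y_j)$ satisfy $1-\lambda_j\le(K-1)(1-\lambda)$. Since $Y_j$ is a function of $Y$, we have $\theta\ge\theta_j$. So $1-\theta\le2(1-\lambda_j)\le2(K-1)(1-\lambda)$.

Examples 2 and 3 below give the two sharpness claims. \eop

\subsection{Examples}
\noindent{\bf Example 1.} Let $X$ be standard exponential. For $-X$ the weight $m$ equals 1 on the support, so no transformation is needed: $\rho_g(X,Y;1)\ge\Psi(\rho_p^2(X,Y))$ for every label $Y$. For $Y=I(X>a)$ and $p=e^{-a}$,
\[
\rho_p^2=\frac{pa^2}{1-p},\qquad\rho_g=\frac{2pa}{1-p}-2p .
\]
The ratio $\rho_g/\Psi(\rho_p^2)$ tends to 1 as $a\to\infty$.

\medskip
\noindent{\bf Example 2.} Fix $p\in(0,1)$ and $\theta_0\in(0,1]$, and define $\Gamma$ by (\ref{Gamma}) with $\theta_0$ in place of $\theta$. Let $X$ be uniform on $(0,1)$, and let $Y$ be binary with $P(Y=1|X)=p+\Gamma'(X)$. Then $\theta=\theta_0$ and $\lambda=\theta_0(1-\frac12\log\theta_0)$.

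\medskip
\noindent{\bf Example 3.} For small $\delta>0$, let $p_k=\delta$ for $1<k<K$, and let $p_1=p_K$. Let $X$ take values in $\{1,\frac32,2,\dots,K\}$. Put $P(X=k\pm\frac12,Y=k)=\delta^2$ whenever $k\pm\frac12$ lies in this set, and put the remaining mass of class $k$ at $X=k$. Then $(1-\theta)/(1-\lambda)\to2(K-1)$ as $\delta\to0$.

\medskip
Table \ref{tab} evaluates the bounds at $\theta=\Psi(t^2/\sinh^2t)$ for five values of $t$.

\begin{table}[h]
\centering
\caption{Upper bounds on $\lambda$ given the maximal Gini correlation $\theta=\rho^*(1)$.\label{tab}}
\medskip
\begin{tabular}{l|ccccc}\hline\hline
$t$ & 4 & 3 & 2 & 1 & 0.5\\
$\theta$ & .0047 & .0249 & .1147 & .4110 & .6774\\ \hline
Exact, $K=2$ & .0173 & .0709 & .2389 & .5937 & .8093\\
Exact, $K$ unrestricted & .0215 & .0897 & .3041 & .7241 & .9207\\
Earlier bound (\ref{peyre}) & .0299 & .1169 & .3631 & .7765 & .9412\\ \hline\hline
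\end{tabular}
\end{table}

\section{Conclusion and Future Work}\label{sec:con}
Maximizing the Gini correlation over transformations makes it invariant, but for no fixed $\alpha<2$ does it capture a fixed fraction of the squared maximal correlation in all cases. For $\alpha\le1$ and unrestricted $K$, the guarantee is exactly $\Psi(\lambda)$. For a real variable of finite variance, the corresponding guarantee in terms of Pearson $R^2$ is reached by the transformation $\phi_F$, which uses no information about the label.

Three questions remain. For $1<\alpha<2$ we have determined $\Psi_\alpha$ only up to absolute constants. For a fixed $K\ge3$ we have not found the whole boundary curve. Finally, our results compare values of the coefficients. The sampling distribution of the Gini correlation after an estimated transformation $\phi_F$, and the power of the resulting test, have not been studied here.

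\section*{Supplement}

\noindent{\bf Proof of Remark \ref{rem:psi}.} The derivative of $c/t-2/(e^{2t}-1)$ in $t$ is $(t^2/\sinh^2t-c)/t^2$. The function $t/\sinh t$ decreases from 1 to 0. So for $0<c<1$ the supremum is attained where $c=t^2/\sinh^2t$, and substitution gives (\ref{param}). Formula (\ref{param}) shows that $\Psi$ is positive and continuous on $(0,1)$, with limits 0 and 1 at the ends. These limits agree with $\Psi(0)=0$ and $\Psi(1)=\sup_t(1+1/t-\coth t)=1$. As a supremum of affine functions, $\Psi$ is convex, and hence it is strictly increasing.

At the maximizing $t$ we have $\Psi(c)\le c/t$. Since $\sinh t\le te^t$, we also have $t\ge\frac12\log(1/c)$. This is the upper bound in (\ref{psib}). As $t\to\infty$, $\Psi(c)/c\sim1/t$ and $\log(1/c)\sim2t$, so it is asymptotically exact. In particular $\Psi$ is not linear, and convexity gives $\Psi(c)<c$ on $(0,1)$.

For the lower bound take $t=2+\log(1/c)$. Then $ct\le2$, so $2/(e^{2t}-1)\le2c^2/(e^4-1)\le c/(2t)$, and $\Psi(c)\ge c/(2t)$.

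Finally, $\coth t-1/t\le t/3$ gives
\[
1-\Psi(c)=\inf_{t>0}\Big\{\frac{1-c}t+\coth t-\frac1t\Big\}\le2\sqrt{\frac{1-c}3}.
\]
As $t\to0$ in (\ref{param}), $1-c\sim t^2/3$ and $1-\Psi(c)\sim2t/3$, so this is asymptotically exact. \eop

\noindent{\bf Derivation of Example 1.} We have $\Var(X)=\Delta(X;1)=1$ and $\Cov(X,Y)=pa$, which gives $\rho_p^2$. Next, $\Var(h_s)=p(1-e^{-s})^2/(1-p)$ for $0<s<a$, and $\Var(h_s)=(1-p)e^{-2s}/p$ for $s>a$. Integrating as in (\ref{thr}) gives $\rho_g$. As $a\to\infty$, both $\rho_g$ and $2\rho_p^2/\log(1/\rho_p^2)$ are asymptotic to $2pa$, and Remark \ref{rem:psi} applies. \eop

\noindent{\bf Derivation of Example 2.} Since $-p\le\Gamma'\le1-p$ and $\int_0^1\Gamma'=0$, the model is well defined and $P(Y=1)=p$. The value of $\lambda$ is given by (\ref{energy}). As $\Gamma'$ is nonincreasing, a set $A$ of measure $a$ satisfies
\[
\Cov\{I(X\in A),I(Y=1)\}=\int_A\Gamma'\le\Gamma(a)\le\sqrt{\theta_0p(1-p)a(1-a)} .
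\]
Applying this also to the complement of $A$ gives $\theta\le\theta_0$. Equality holds for $A=(0,p)$, because $a_1\le p\le a_2$. \eop

\noindent{\bf Derivation of Example 3.} For small $\delta$, every atom of $(X,Y)$ has mass at least $\delta^2$, and every $p_k$ is at least $\delta$. Consecutive classes share a value of $X$, so every nontrivial event $\{X\in A\}$ splits some class $k$ into two parts of mass at least $\delta^2$. That class contributes at least $\delta^2(1-\delta^2/p_k)\ge\delta^2(1-\delta)$ to $\E\Var\{I(X\in A)|Y\}$. An indicator has variance at most $1/4$, so $1-\theta\ge4\delta^2(1-\delta)$.

On the other hand, $\Var(X)\to(K-1)^2/4$ and $\E\Var(X|Y)\le\E(X-Y)^2=(K-1)\delta^2/2$. Hence $1-\lambda\le\{2+o(1)\}\delta^2/(K-1)$. The ratio $(1-\theta)/(1-\lambda)$ therefore has lower limit at least $2(K-1)$. The inequality in Part 2 of Theorem \ref{thm:K} bounds it above by the same number. \eop

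\end{document}
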